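\documentclass[pre,onecolumn,floatfix]{revtex4}
\usepackage{amsfonts,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Stability and Universality in Two-Agent Adaptation with Memory Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two agents who learn by reinforcement in a fixed game, and who gradually
forget, obey the Sato--Crutchfield equations, also known as Q-learning
dynamics. Their choices converge if the game is zero-sum or if one of them has
only two actions. We show that universality begins just beyond these
conditions. Fix any positive rates of adaptation and memory loss, give one
agent $M\ge3$ actions, and leave the number of the other's actions free. The
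long-run motion is then a volume-contracting flow of dimension at most $2M-2$.
We prove that its return maps approximate, with any number of derivatives,
every smooth embedding of a $(2M-3)$-dimensional ball with constant Jacobian in
$(0,1)$. For $M\ge4$ the games can be taken zero-sum in every outcome but one.
For $M=3$ they can be taken zero-sum unless one particular action is played.
It follows that open sets of games have uniformly hyperbolic chaotic
attractors, and that the largest possible number of positive Lyapunov
exponents, apart from fixed points, is exactly $2M-4$.
\end{abstract}

\maketitle

\section{Introduction}

When several learners share an environment, each is part of the problem that
the others are trying to solve. This happens among animals, traders, and
learning machines, and in each case one would like to know which patterns of
group behavior a simple learning rule permits and which it rules out. Sato,
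Akiyama, and Crutchfield \cite{SAC} posed this as a question about a class of
differential equations in which reinforcement competes with memory loss. They
found a conservation law for zero-sum games with perfect memory and a constant
rate of volume contraction when memory decays. Their simulations showed limit
cycles and chaos. They proposed that two forgetful agents already suffice to
stretch and fold the state space into a horseshoe.

Here we determine how far this diversity extends for two agents with memory
loss in a static environment. Two features of the game can force convergence:
payoffs that always sum to zero, and an agent with only two actions. We show
that a minimal departure from both leaves almost no restriction other than
dimension and volume contraction.

Suppose that one agent has $M\ge3$ actions and that the other may have as many
as we please. Then any smooth embedding of a $(2M-3)$-dimensional ball that
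preserves orientation and shrinks volume by a constant factor is approximated
by return maps of the agents' adaptation. No larger dimension is available.
When $M\ge4$, the game can differ from a zero-sum game in a single entry of one
payoff matrix. If that entry is restored, all orbits converge to the same fixed
point.

\subsection{Related Work}

The equations were introduced in Refs.~\cite{SC,SAC} and, as a limit of
Boltzmann Q-learning, in Ref.~\cite{Tuyls}. Their stable side is well
understood. They converge in $2\times2$ games \cite{KG} and in zero-sum games
\cite{LPS}. Parallel results hold for perturbed best responses in zero-sum
games \cite{HH} and for fictitious play in $2\times n$ games \cite{Berger}.
Near a zero-sum game, orbits are trapped near an equilibrium \cite{HBP}, but
this does not determine their motion inside the trap. The games that we
construct have rank one, a class in which a Nash equilibrium can be computed in
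polynomial time \cite{Adsul}.

The evidence for chaos with memory loss comes from simulations and from
stability calculations for large random games \cite{SC,SAC,GF,CG}. We know of
no earlier proof that these differential equations have a chaotic attractor.
There are rigorous results on chaos for other rules, such as fictitious play
\cite{vSS} and replicator dynamics with perfect memory \cite{PGLM}. In the
latter case the flow preserves volume and so has no compact attractor in the
interior of the simplices.

The closest universality theorem is that of Andrade, Frongillo, and Piliouras
\cite{AFP1}, which follows a line begun by Smale \cite{Smale} and was continued
to Turing completeness in Ref.~\cite{AFP2}. It concerns one-population
replicator dynamics, that is, two agents with perfect memory and identical
states. A prescribed flow is approximated for a finite time on an invariant
submanifold, with no bound on the number of actions and no restriction on the
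payoffs. Our setting differs in three ways. The agents' states are independent
and the invariant subspace attracts all orbits. One agent has the fewest
actions that the dimension allows. Finally, the game is zero-sum outside one
entry or one action.

Several of our tools are borrowed. Writing divergence-free polynomial fields
as sums of shears is due to Anders\'en \cite{Andersen}. Turaev \cite{Turaev}
proved universality theorems by approximating a map with a long composition of
elementary maps and realizing the factors in succession, on a small scale, and
we follow this strategy. We also use the controller form of linear control
theory \cite{Sontag} and McLaughlin's theorem on groups generated by
transvections \cite{McL}. The work here lies in obtaining all of the factors,
in the full dimension, from one non-zero-sum outcome and under constant
dissipation.

\subsection{Synopsis}

Near equilibrium, two forgetful agents in a zero-sum game behave like a chain
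of damped oscillators. The non-zero-sum part of the game acts as one force at
the end of the chain, and this force can be nearly any function of two
positions. We use it to sustain a long closed orbit and to give small kicks to
the neighboring orbits. The linear kicks generate an irreducible group, which
must be special linear or symplectic. A cross section has odd dimension, so the
group is special linear. The nonlinear kicks then supply every shear, and
shears supply every volume-preserving map.

Section \ref{Sec:Model} recalls the model and states the two main theorems.
Section \ref{Sec:Mechanism} breaks the construction into three steps. Section
\ref{Sec:Examples} derives chaotic attractors and the exact number of unstable
directions. Section \ref{Sec:End} discusses what remains open. The
calculations are in the appendices.

\section{Dynamics for Two Adapting Agents}
\label{Sec:Model}

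\subsection{Adaptation in Information Space}

Agents $X$ and $Y$ have $N\ge2$ and $M\ge2$ actions, choice distributions $x$
and $y$ with positive entries, and payoff matrices $A$ ($N\times M$) and $B$
($M\times N$). Throughout, the adaptation rates $\beta_X,\beta_Y$ and the
memory loss rates $\alpha_X,\alpha_Y$ are positive. The equations of
Ref.~\cite{SAC} are
\begin{align}
\frac{\dot x_i}{x_i}&=\beta_X[(Ay)_i-x\cdot Ay]
  +\alpha_X[-\log x_i+x\cdot\log x]~,\nonumber\\
\frac{\dot y_j}{y_j}&=\beta_Y[(Bx)_j-y\cdot Bx]
  +\alpha_Y[-\log y_j+y\cdot\log y]~.
\end{align}
Let $\pi$ denote the projection that subtracts from a vector the mean of its
entries, and put $\sigma(u)_i=e^{u_i}/\sum_ke^{u_k}$. Up to sign,
$u=\pi\log x$ and $v=\pi\log y$ are the coordinates of the \emph{information
space} of Ref.~\cite{SAC}. In them $x=\sigma(u)$, $y=\sigma(v)$, and
\begin{equation}
\dot u=\beta_X\pi A\sigma(v)-\alpha_Xu~,\qquad
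\dot v=\beta_Y\pi B\sigma(u)-\alpha_Yv~.
\label{Info}
\end{equation}
We call $A^T+B$ the \emph{surplus}. Its rows correspond to $Y$'s actions. The
game is zero-sum when the surplus vanishes.

\subsection{Constraints Imposed by Memory Loss}

Once its initial state has faded, $X$ retains only a discounted average
$\bar y$ of $Y$'s play. Indeed, if
\begin{equation}
\dot{\bar y}=\alpha_X(y-\bar y)~,
\label{Average}
\end{equation}
then $u-(\beta_X/\alpha_X)\pi A\bar y$ is a constant vector times
$e^{-\alpha_Xt}$. Hence the affine subspace
\begin{equation}
\cP=\Bigl\{(u,v):~u=(\beta_X/\alpha_X)\,\pi A\bar y
  \text{ for some }\bar y\in\R^M\text{ with }\textstyle\sum_j\bar y_j=1\Bigr\}
\end{equation}
is invariant and attracts every orbit exponentially.

\begin{theorem}
\label{Thm:Stability}
(i) The subspace $\cP$ has dimension at most $2M-2$, and the flow on it has
constant negative divergence. An ergodic invariant probability measure of
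Eqs.~(\ref{Info}) that is not concentrated on a fixed point has at most $2M-4$
positive Lyapunov exponents.

(ii) If $M=2$, every orbit converges to a fixed point. If the game is zero-sum,
all orbits converge to the same fixed point.
\end{theorem}

This theorem is elementary, and part (ii) is largely known
\cite{KG,LPS,HH}. App.~\ref{App:Stability} gives a short proof.

\subsection{Universality}

From now on $M\ge3$, and we write
\[
d=M-1~,\qquad n=2d-1=2M-3~.
\]
Thus $n$ is the largest possible dimension of a cross section in $\cP$. Let
$\Omega\subset\R^n$ be compact and convex with nonempty interior. A flow on an
affine space of dimension $n+1$ \emph{realizes} a map $P:\Omega\to\R^n$ if
there are an affine embedding $\iota$ of $\R^n$ and an open ball
$\Omega'\supset\Omega\cup P(\Omega)$ such that $\iota(\Omega')$ is transverse
to the flow and, for each $z\in\Omega$, the orbit of $\iota(z)$ first returns
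to $\iota(\Omega')$ at $\iota(P(z))$. A game realizes $P$ if $\dim\cP=n+1$ and
its flow on $\cP$ realizes $P$.

\begin{theorem}
\label{Thm:Main}
Fix $M\ge3$ and any positive rates $\alpha_X,\alpha_Y,\beta_X,\beta_Y$. Let
$f:\Omega\to\R^{2M-3}$ be a smooth embedding with constant Jacobian
$\det Df=J\in(0,1)$. Let $r\ge1$ be an integer and let $\mathcal U$ be a $C^r$
neighborhood of $f$. Then for some $N$ there is an $N\times M$ game that
realizes a map in $\mathcal U$ and whose surplus vanishes
\begin{itemize}
\item outside a single entry, if $M\ge4$;
\item outside a single row, if $M=3$.
\end{itemize}
Every $N\times M$ game close enough to this one also realizes a map in
$\mathcal U$.
\end{theorem}

By Theorem \ref{Thm:Stability}, the surplus cannot be removed and the
dimension cannot be raised. Some contraction of volume is also unavoidable,
since the divergence is negative. The requirement that the Jacobian be constant
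disappears at the cost of one dimension, as we will see in
Sec.~\ref{Sec:Examples}.

\section{Oscillators, Kicks, and Return Maps}
\label{Sec:Mechanism}

We now pass from games to a single scalar equation, and then design the return
map of that equation.

\subsection{Reduction to a Chain of Oscillators}

Let $\partial=d/dt$ and $L=\partial^2+\gamma\partial$. For a monic polynomial
$F$ of degree $d$ and a function $h$ of two variables, consider
\begin{equation}
F(L)\theta=h(\theta,L\theta)~.
\label{Chain}
\end{equation}
We view this as a vector field on $\R^{2d}$ with coordinates $Q_j=L^j\theta$
and $P_j=\dot Q_j$, for $0\le j<d$. Its divergence is $-d\gamma$. The function
$h$ enters only as an added term in the equation for $P_{d-1}$.

\begin{proposition}
\label{Prop:Games}
Let $\gamma>0$ and let $h$ be a polynomial. For any positive rates there is a
sequence of games, with surplus as in Theorem \ref{Thm:Main} and with
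$\dim\cP=2d$, whose vector fields on $\cP$ converge to that of
Eq.~(\ref{Chain}). The convergence holds with all derivatives on compact sets,
in suitable affine coordinates and after a constant rescaling of time.
\end{proposition}

The payoffs are written out in App.~\ref{App:Games}. When the surplus fills a
row, its entries encode the coefficients of $h$. When it has one entry, $h$ is
encoded in the zero-sum part, as a slight difference between two nearly
identical actions of $Y$. The exceptional outcome amplifies this difference and
feeds it back.

\subsection{Kicks along a Reference Motion}

For the rest of the construction take
\begin{equation}
F(\lambda)=\lambda\,\Pi(\lambda)~,\qquad
\Pi(\lambda)=\prod_{j=1}^{d-1}(\lambda+\omega_j^2)~,\qquad
\omega_j=\frac{j}{2d}~.
\label{FChoice}
\end{equation}
The reference motion will have velocity $p(t)=1+a\cos t$, with $a>0$ small.
In the limit $\gamma=0$, small deviations from it will obey
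\begin{equation}
F(\partial^2)\eta=k(t)\,\eta~,\qquad k=\frac{F(\partial^2)p}{p}~.
\label{Linear}
\end{equation}
The solution $\eta=p$ is a shift along the motion, so we work with solutions
modulo $\R p$. Each class $[\eta]$ has one representative with $\eta(0)=0$. Its
derivatives of orders $1,\ldots,2d-1$ at $t=0$ identify the space of classes
with $\R^n$.

Let $W[\eta]=[\eta(\cdot+2\pi)]$ be the monodromy. Let $b(t)$ be the class of
the solution whose derivatives of orders $0,\ldots,2d-1$ at time $t$ are
$0,\ldots,0,1$. Define a linear form on classes by
\begin{equation}
c(t)[\eta]=\ddot\eta(t)-\frac{\ddot p(t)}{p(t)}\,\eta(t)~.
\end{equation}
It measures the displacement from the reference curve in the $(Q_0,Q_1)$ plane,
which is all that $h$ can detect. Both $b(t)$ and $c(t)$ are nonzero, and
$c(t)b(t)=0$ because $d\ge2$. An impulse at time $t$ whose size is a function
$\varphi$ of this displacement acts on classes as the \emph{kick}
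\begin{equation}
S_{t,\varphi}(z)=z+\varphi\bigl(c(t)z\bigr)\,b(t)~.
\end{equation}

\begin{proposition}
\label{Prop:Kicks}
For all sufficiently small $a>0$ the following hold.

(i) The eigenvalues of $W$ are simple and have modulus one.

(ii) Every smooth embedding $\Omega\to\R^n$ with Jacobian $1$ is a $C^r$ limit
of compositions $S_{t_q,\varphi_q}\circ\cdots\circ S_{t_1,\varphi_1}$ with
$0<t_1<\cdots<t_q$ and with smooth, compactly supported $\varphi_j$.
\end{proposition}

See App.~\ref{App:Kicks} for the proof. The ripple in $p$ is essential. At
$a=0$, a change of speed along the reference curve is invisible to every
$c(t)$.

\subsection{Closing the Loop}

We let $\theta$ advance through $m$ ripples, turn, and come back. Memory loss
now plays two roles. It separates the outward and return paths in the
$(Q_0,Q_1)$ plane, so that $h$ can be chosen on them independently. It also
supplies the contraction. If $\gamma$ is of order $1/m$, friction is negligible
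during the kicks, yet it contracts volume by exactly $J$ over the whole loop.

\begin{proposition}
\label{Prop:Loop}
Let $f$ and $\mathcal U$ be as in Theorem \ref{Thm:Main} and $F$ as in
Eq.~(\ref{FChoice}). There are $\gamma>0$ and a polynomial $h$ for which
Eq.~(\ref{Chain}) realizes a map in $\mathcal U$.
\end{proposition}

This is proved in App.~\ref{App:Loop}.

\emph{Proof of Theorem \ref{Thm:Main}}: We may assume that $\mathcal U$ is
open. Take $\gamma$ and $h$ from Proposition \ref{Prop:Loop}. The return map
constructed there follows a compact family of orbit segments once around a
thin tube, between transverse crossings. It therefore persists, and changes
little in $C^r$, when the vector field changes little in $C^{r+1}$ on a compact
set. So the games far along the sequence of Proposition \ref{Prop:Games}
realize maps in $\mathcal U$. For nearby games $\cP$ still has dimension $2d$,
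and the vector field in the coordinates $(\bar y,v)$ depends smoothly on the
payoffs. This gives the last statement. \hfill$\Box$

\section{Examples}
\label{Sec:Examples}

In the first two examples $M\ge3$ and the four positive rates are arbitrary.
We use the persistence of hyperbolic sets and hyperbolic attractors under
$C^1$-small perturbations \cite{KH}. Attractors are understood to be
topologically transitive.

\subsection{Two Agents with a Prescribed Attractor}

Let $g$ be any orientation-preserving smooth embedding of a closed ball
$\Omega_0\subset\R^{2M-4}$ into $\R^{2M-4}$. On $\Omega=\Omega_0\times[-1,1]$
put
\begin{equation}
f(w,\zeta)=\Bigl(g(w),~\frac{J\zeta}{\det Dg(w)}\Bigr)~.
\label{Thicken}
\end{equation}
This is an embedding with Jacobian $J$. For small $J$ it contracts strongly
toward $\zeta=0$, where it acts as $g$. Theorem \ref{Thm:Main} applies to $f$,
so in dimension $2M-4$ no condition on volume remains. The same cannot hold in
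a higher dimension, since by Theorem \ref{Thm:Stability} no periodic orbit has
more than $2M-4$ expanding directions. With three actions, for instance, $g$
can be any orientation-preserving diffeomorphism of the disk.

\begin{corollary}
Suppose that $g$ has a hyperbolic attractor in the interior of $\Omega_0$. Then
for some $N$ there is an open set of $N\times M$ games, containing one with
surplus as in Theorem \ref{Thm:Main}, for which Eqs.~(\ref{Info}) have a
hyperbolic attractor topologically equivalent to its suspension.

In particular, for every $M\ge3$ there is such an open set of games in which
Lebesgue-almost every orbit in an open basin is distributed according to one
invariant measure of positive metric entropy.
\end{corollary}

\emph{Proof}: For small $J$, the attractor of $g$, placed in $\zeta=0$, is a
hyperbolic attractor of the map (\ref{Thicken}). It persists for a nearby
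return map, and so gives a hyperbolic attractor of the flow on $\cP$. The
linearized flow on the quotient by the directions of $\cP$ is multiplication by
$e^{-\alpha_Xt}$. The set is therefore a hyperbolic attractor in the full
information space, with additional stable directions only, and it persists
under changes of the game.

For the last statement take for $g$ Plykin's map of the disk \cite{Plykin},
times a linear contraction if $M>3$. By the theorem of Bowen and Ruelle
\cite{BR}, a hyperbolic attractor of a $C^2$ flow carries a measure that gives
the time averages of almost every point in its basin. The entropy of this
measure is the mean rate of expansion of unstable volume, which is positive
here. \hfill$\Box$

This confirms the proposal of Ref.~\cite{SAC} that adaptation and memory loss
can generate positive metric entropy between just two agents. The chaos is
observable, and it survives all small changes of the payoffs.

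\subsection{Two Agents with Many Unstable Directions}

\begin{corollary}
For some $N$ there is an open set of $N\times M$ games, containing one with
surplus as in Theorem \ref{Thm:Main}, with an ergodic measure of positive
entropy that has exactly $2M-4$ positive Lyapunov exponents. Thus the bound of
Theorem \ref{Thm:Stability} is attained.
\end{corollary}

\emph{Proof}: Take $f(z)=(\kappa-z_1^2-2^{-n}z_2,\,z_1,\,2z_3,\ldots,2z_n)$,
a diffeomorphism with Jacobian $1/4$. For large $\kappa$ the H\'enon map in the
first two coordinates has a hyperbolic horseshoe \cite{DN}. Hence $f$ has a
horseshoe with $n-1=2M-4$ expanding directions. Apply Theorem \ref{Thm:Main} on
a large ball, and suspend the measure of maximal entropy of the continued
horseshoe. \hfill$\Box$

This invariant set is a saddle. Inside $\cP$ it has only one stable direction,
although both agents lose memory.

\subsection{Three Agents with Two Actions}

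The stability enforced by two actions is special to pairs of agents. Let three
agents choose signs $a_s=\pm1$ and receive the payoffs
\[
10\epsilon\,a_1a_2~,\qquad 28\epsilon\,a_1a_2-a_1a_2a_3~,\qquad a_1a_2a_3~.
\]
The cubic terms have the form of the Even-Odd interaction of Ref.~\cite{SAC}.
Take unit adaptation rates and memory loss rates $\epsilon(10,1,8/3)$. Write
the mean of $a_s$ as $\tanh(\epsilon z_s)$. In the time $\epsilon t$ the
adaptation equations are
\[
\dot z_1=10(z_2-z_1)~,\qquad \dot z_2=28z_1-z_1z_3-z_2~,\qquad
\dot z_3=z_1z_2-\tfrac83z_3~,
\]
up to terms that are $O(\epsilon^2)$, with all derivatives, on compact sets.
Tucker's computer-assisted theorem \cite{Tucker} says that this system has a
robust Lorenz attractor. So, for small $\epsilon$, do this $2\times2\times2$
game and all nearby ones.

\section{Concluding Remarks}
\label{Sec:End}

For two agents with memory loss, the smaller action set limits the dimension of
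the long-run behavior, and forgetting forces volume to contract. We showed
that, once the other agent has enough actions, every uniformly
volume-contracting return map of the permitted dimension occurs up to
approximation. The convergence of zero-sum adaptation does not survive a
change in one outcome, and the ease of computing equilibria in rank-one games
says little about how agents behave in them.

The construction has limits, which suggest three questions.

First, the number $N$ and the size of the payoffs depend on the target and on
the accuracy. The surplus has few nonzero entries, but they need not be small.
In particular, we do not treat the $3\times3$ Rock-Scissors-Paper games
simulated in Refs.~\cite{SC,SAC}. How small can $N$ be for a robustly chaotic
attractor?

Second, the motion that we build has small amplitude in the simplices, and the
open sets of games and of initial conditions may be small. We make no claim
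about other attractors of the same game, or about typical games. Can the
prescribed attractor capture almost every orbit while the surplus stays
confined to one entry?

Finally, two gaps remain in Theorem \ref{Thm:Main}. We do not know whether one
entry suffices when $M=3$, or whether every embedding with nonconstant Jacobian
in $(0,1)$ can be approximated in the top dimension $2M-3$.

\begin{appendix}

\section{Dimension and Convergence}
\label{App:Stability}

We prove Theorem \ref{Thm:Stability}. On $\cP$ the variable $u$ ranges over an
affine space of some dimension $d_1\le M-1$. So $\dim\cP=d_1+M-1$, and the
divergence on $\cP$ is $-d_1\alpha_X-(M-1)\alpha_Y$. Since $\sigma$ is bounded,
every invariant probability measure is supported in a compact part of $\cP$.
The exponents transverse to $\cP$ equal $-\alpha_X$. Those along $\cP$ have a
negative sum, and one of them is zero unless the measure sits on a fixed point.
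This proves (i).

For (ii), solve Eq.~(\ref{Average}) with $\bar y(0)$ uniform. As $v$ is
bounded, $y$ and $\bar y$ stay in a compact part of the open simplex, and
\[
\dot v=G(\bar y)-\alpha_Yv+O(e^{-\alpha_Xt})~,\qquad
G(\bar y)=\beta_Y\pi B\,\sigma\bigl((\beta_X/\alpha_X)A\bar y\bigr)~.
\]
In both cases $G$ is the gradient, along the simplex, of an analytic function
$\Phi$. For $M=2$ this holds because the simplex is an interval. For $B=-A^T$
we have the concave function
\[
\Phi(\bar y)=-\frac{\alpha_X\beta_Y}{\beta_X}
\log\sum_i\exp\Bigl(\frac{\beta_X}{\alpha_X}(A\bar y)_i\Bigr)~.
\]
Put $\Psi=\Phi-\alpha_Y\,\bar y\cdot\log\bar y$, and let
$D(\bar y\parallel y)=\bar y\cdot(\log\bar y-\log y)$ be the relative entropy.
Its time derivative is
$(y-\bar y)\cdot\dot v+\dot{\bar y}\cdot(\log\bar y-\log y)$. Therefore
\[
\frac{d}{dt}\bigl[\alpha_XD(\bar y\parallel y)-\Psi(\bar y)\bigr]
=-\alpha_X(\alpha_X+\alpha_Y)\,(y-\bar y)\cdot(\log y-\log\bar y)
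+O(e^{-\alpha_Xt})~.
\]
The bracket is bounded. So the nonnegative, uniformly continuous function
$(y-\bar y)\cdot(\log y-\log\bar y)$ is integrable, and $y-\bar y\to0$.

The limit set of $(u,v,\bar y)$ is compact, connected, and invariant. On it
$y=\bar y$, so $\bar y$, $v$, and $u$ are constant along its orbits. The
equation $\dot v=0$ then says that $\bar y$ is a critical point of $\Psi$. In a
zero-sum game $\Psi$ is strictly concave, and there is only one such point. For
$M=2$ the derivative of $\Psi$ is analytic and diverges at both ends of the
interval, so there are finitely many. In either case the limit set is one
point. \hfill$\Box$

\section{Construction of the Interaction Matrices}
\label{App:Games}

We prove Proposition \ref{Prop:Games}. Rescaling time changes $\gamma$ and
preserves the form of Eq.~(\ref{Chain}), with new polynomials $F$ and $h$. We
may therefore assume that $\gamma=\alpha_X+\alpha_Y$. All limits in this
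appendix hold with all derivatives on compact sets.

\subsection{A Family of Games}

Let $E=\pi\R^M$, let $\be_j$ be the standard basis of $\R^M$, and put
$\be=\pi\be_1$. Given vectors $w_i,w_*\in E$ and numbers $\rho_i>0$ and $s_i$,
define
\begin{equation}
\beta_XA_{ij}=(w_i-w_*)_j+\alpha_X\log\rho_i~,\qquad
B=-A^T+\beta_X^{-1}\be_1s^T~.
\end{equation}
The surplus vanishes outside the first row, which is $s^T/\beta_X$. Write
$\bar y=M^{-1}\one+\epsilon\alpha_XQ$ and $v=\epsilon MV$, with $Q,V\in E$. The
differences of the $w_i$ will span $E$, so that $\dim\cP=2d$ and $(Q,V)$ are
affine coordinates on $\cP$. With $\varkappa=\beta_Y/(M\beta_X)$, the flow on
$\cP$ is exactly
\begin{align}
\dot Q&=\epsilon^{-1}\bigl[\sigma(\epsilon MV)-M^{-1}\one\bigr]-\alpha_XQ~,
\label{QEq}\\
\dot V&=\frac{\varkappa}{\epsilon}\Bigl[w_*-\sum_ix_iw_i
 +\be\sum_ix_is_i\Bigr]-\alpha_YV~,\qquad
x_i=\frac{\rho_ie^{\epsilon w_i\cdot Q}}{\sum_k\rho_ke^{\epsilon w_k\cdot Q}}~.
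\label{VEq}
\end{align}
As $\epsilon\to0$, Eq.~(\ref{QEq}) tends to $\dot Q=V-\alpha_XQ$.

\subsection{Controller Form}

Let $E_0\subset E$ be a subspace of dimension $d_0$ that contains $\be$. Fix a
symmetric positive definite operator $K$ on $E_0$ with simple eigenvalues and
with no eigenvector orthogonal to $\be$. For a scalar input $U$, the system
\begin{equation}
\dot Q=V-\alpha_XQ~,\qquad\dot V=-KQ+U\be-\alpha_YV
\label{Driven}
\end{equation}
on $E_0\times E_0$ is equivalent to $LQ=K_1Q+U\be$, where
$K_1=-K-\alpha_X\alpha_Y$. The vectors $K_1^j\be$, $0\le j<d_0$, form a basis of
$E_0$. Choose $c_0\in E_0$ with $c_0\cdot K_1^j\be=0$ for $j<d_0-1$ and
$c_0\cdot K_1^{d_0-1}\be=1$, and set $\theta=c_0\cdot Q$. Then
\begin{equation}
L^j\theta=c_0\cdot K_1^jQ\quad(0\le j<d_0)~,\qquad
L^{d_0}\theta=c_0\cdot K_1^{d_0}Q+U~.
\label{Controller}
\end{equation}
The first $d_0$ expressions are linear coordinates on $E_0$, because the matrix
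$(c_0\cdot K_1^{i+j}\be)$ is triangular with unit antidiagonal. In this way we
regard $\theta,\ldots,L^{d_0-1}\theta$ as functions of $Q$.

\subsection{Polynomials from a Lattice of Actions}

Let $H$ be a polynomial on $E_0$ of degree at most $l$, with $l\ge1$. Give $X$
one action $i$ for each of the $N_0$ points $k_i\in\{-l,\ldots,l\}^{d_0}$, with
$\rho_i=1$ and $w_i=Ck_i$. Since $\sum_ik_ik_i^T$ is a multiple of the
identity, we can choose the isomorphism $C:\R^{d_0}\to E_0$ so that
$(\varkappa/N_0)\sum_iw_iw_i^T=K$. Since $\sum_iw_i=0$, for $Q\in E_0$ we have
\begin{equation}
Z\equiv\sum_ie^{\epsilon w_i\cdot Q}=N_0+O(\epsilon^2)~,\qquad
\frac{\varkappa}{\epsilon}\sum_ix_iw_i\to KQ~.
\label{Spring}
\end{equation}
Write $H$ in the variables $\zeta=C^TQ$ and replace each $\zeta_j$ by
$(e^{\epsilon\zeta_j}-1)/\epsilon$. The result tends to $H$ and is a linear
combination of the functions $e^{\epsilon w_i\cdot Q}=Zx_i$. Multiplying its
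coefficients by $\epsilon N_0/\varkappa$ gives numbers $\mu_i=\mu_i(\epsilon)$
such that
\begin{equation}
\frac{\varkappa}{\epsilon}\sum_ix_i\mu_i\to H(Q)~.
\label{Poly}
\end{equation}

\subsection{Surplus in One Row}

Take $E_0=E$, $w_*=0$, and $s_i=\mu_i$. By Eqs.~(\ref{Spring}) and
(\ref{Poly}), the flow tends to Eqs.~(\ref{Driven}) with $U=H(Q)$. Choose
\[
H=h(\theta,L\theta)-\bigl(F(L)-L^d\bigr)\theta-c_0\cdot K_1^dQ~,
\]
which is a polynomial in $Q$ because $d\ge2$. Then Eq.~(\ref{Controller}) is
Eq.~(\ref{Chain}). This settles the case $M=3$.

\subsection{Surplus in One Entry}

Let $M\ge4$. Put $\nu=(\be_{M-1}-\be_M)/\sqrt2$ and $E_0=E\cap\nu^\perp$, so
that $\be\in E_0$ and $d_0=d-1\ge2$. Start from the lattice of actions for a
polynomial $H$ on $E_0$, and let $\ell\in E_0$. Both $H$ and $\ell$ are
specified below. For small $\delta>0$, replace each lattice vector $w_i$ by
$w_i-\delta\mu_i\nu$ and set $s_i=0$. Add one more action, labeled $0$, and set
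\begin{equation}
w_0=\ell+\frac{\nu}{\delta}~,\qquad\rho_0=\delta^3~,\qquad
s_0=\frac{N_0}{\varkappa\delta^3}~,\qquad w_*=-\frac{\be}{\varkappa}~.
\end{equation}
The surplus now has one nonzero entry, and for small $\delta$ the differences
of the vectors span $E$.

Write $Q=Q_\parallel+\delta R\,\nu$ and $V=V_\parallel+\delta\tilde R\,\nu$,
with $Q_\parallel,V_\parallel\in E_0$. First let $\delta\to0$ with $\epsilon$
fixed. The probabilities of the lattice actions tend to their former values
$x_i=e^{\epsilon w_i\cdot Q_\parallel}/Z$, and
$x_0/\delta^3\to e^{\epsilon(\ell\cdot Q_\parallel+R)}/Z$. The term $x_0w_0$ is
$O(\delta^2)$, so it vanishes even after division by $\delta$. Thus
Eq.~(\ref{VEq}) tends to
\begin{align*}
\dot V_\parallel&=-\frac{\varkappa}{\epsilon}\sum_ix_iw_i
 +\frac1\epsilon\Bigl[\frac{N_0}{Z}\,e^{\epsilon(\ell\cdot Q_\parallel+R)}-1\Bigr]\be
 -\alpha_YV_\parallel~,\\
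\dot{\tilde R}&=\frac{\varkappa}{\epsilon}\sum_ix_i\mu_i-\alpha_Y\tilde R~,
\end{align*}
where the sums run over the original lattice. Next, $\nu\cdot\sigma(v)$
vanishes whenever $\nu\cdot v=0$. So the $\nu$ component of Eq.~(\ref{QEq}),
divided by $\delta$, is smooth at $\delta=0$. Its limit is
\[
\dot R=M\sigma(\epsilon MV_\parallel)_M\,\tilde R-\alpha_XR~.
\]
The $E_0$ component tends to Eq.~(\ref{QEq}) for $(Q_\parallel,V_\parallel)$.

Now let $\epsilon\to0$. By Eqs.~(\ref{Spring}) and (\ref{Poly}) we obtain
Eqs.~(\ref{Driven}) for $(Q_\parallel,V_\parallel)$, together with
\[
U=\ell\cdot Q_\parallel+R~,\qquad(L+\alpha_X\alpha_Y)R=H(Q_\parallel)~.
\]
Divide with remainder:
$F(\lambda)=(\lambda+\alpha_X\alpha_Y)F_1(\lambda)+F_0$, where $F_1$ is monic
of degree $d_0$ and $F_0$ is a constant. By Eq.~(\ref{Controller}) we can
choose $\ell$ so that $F_1(L)\theta=R$. Take $H=h(\theta,L\theta)-F_0\theta$,
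which is a polynomial in $Q_\parallel$ because $d_0\ge2$. Then
$F(L)\theta=h(\theta,L\theta)$, and $(Q_\parallel,R,V_\parallel,\tilde R)$ is
related to the coordinates $(Q_j,P_j)$ by an invertible linear map. A sequence
in which $\epsilon\to0$, and $\delta\to0$ sufficiently fast, completes the
proof. \hfill$\Box$

\section{The Group Generated by Kicks}
\label{App:Kicks}

We prove Proposition \ref{Prop:Kicks}.

\subsection{Recurrence}

At $a=0$ the classes of $t$, $\cos\omega_jt$, and $\sin\omega_jt$ form a basis.
The eigenvalues of $W$ are then $1$ and $e^{\pm2\pi i\omega_j}$, which are
distinct. For every $a$, the functions $p$ and $k$ are even, so time reversal
conjugates $W$ to $W^{-1}$. As $W$ is real, its spectrum is invariant under
$\lambda\mapsto1/\bar\lambda$. For small $a$ there is exactly one eigenvalue
near each unperturbed one. It must be fixed by this symmetry, and so it has
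modulus one. This proves (i).

It follows that $W$ is an isometry of some Euclidean norm, and that $W^j\to I$
along some sequence $j\to\infty$. From the definitions,
$S_{t+2\pi j,\varphi}=W^{-j}\circ S_{t,\varphi}\circ W^j$. Hence every kick is
a limit of kicks at arbitrarily late times. In proving (ii) we may therefore
ignore the order of the times $t_j$. We may also ignore the supports, since in
a finite composition on $\Omega$ each $\varphi_j$ can be cut off outside a
large interval.

\subsection{Irreducibility}

We need two facts. The first is that \emph{the vectors $b(t)$, for $t$ in any
open interval, span $\R^n$.} Suppose that a linear form annihilates them all.
Regard it as a form on solutions of Eq.~(\ref{Linear}), and express it at time
$t$ as $\sum_{i=0}^{2d-1}q_i(t)\eta^{(i)}(t)$. Then $q_{2d-1}=0$ on the
interval. The sum is independent of $t$, and the derivatives $\eta^{(i)}(t)$,
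$i<2d$, can be prescribed freely. Differentiating the sum gives
$q_{i-1}=-\dot q_i$ on the interval, for $1\le i\le2d-1$. So every $q_i$
vanishes there, and the form is zero.

The second is that \emph{for small $a>0$, no nonzero class is annihilated by
all $c(t)$ with $t>0$.} A representative of such a class satisfies
$p\ddot\eta=\ddot p\eta$. Up to a factor and a multiple of $p$, it is therefore
\[
\eta_a(t)=p(t)\int_0^t\frac{ds}{p(s)^2}=t+a(t\cos t-2\sin t)+O(a^2)~.
\]
We have $F(\partial^2)t=0$, $k=aF(-1)\cos t+O(a^2)$, and
\[
F(\partial^2)(t\cos t)=F(-1)\,t\cos t-2F'(-1)\sin t~.
\]
Hence, on $[0,2\pi]$,
\[
F(\partial^2)\eta_a-k\eta_a=-2a\,[F'(-1)+F(-1)]\sin t+O(a^2)
=2a\,\Pi'(-1)\sin t+O(a^2)~.
\]
The polynomial $\Pi$ is nonconstant and all its roots lie in $(-1/4,0)$, so
$\Pi'(-1)\ne0$. Thus $\eta_a$ does not solve Eq.~(\ref{Linear}) when $a>0$ is
small, which proves the second fact.

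Let $\mathcal G\subset SL(n,\R)$ be the group generated by the linear kicks
$z\mapsto z+\kappa\,(c(t)z)\,b(t)$, with $\kappa\in\R$ and $t>0$. Consider a
nonzero $\mathcal G$-invariant subspace. By the second fact, $c(t)$ is nonzero
on it for some $t$, and so for an interval of $t$. It then contains $b(t)$ for
these $t$, and by the first fact it is all of $\R^n$. So $\mathcal G$ is
irreducible.

McLaughlin's theorem \cite{McL} states the following. Let $\mathcal V$ be a
vector space of finite dimension at least two over a field with more than two
elements. An irreducible subgroup of $SL(\mathcal V)$ that is generated by full
transvection groups $\{I+\kappa\,b\otimes c\}$, where $c(b)=0$ and $\kappa$ runs
over the field, is either $SL(\mathcal V)$ or the symplectic group of a
nondegenerate alternating form. Since $n=2d-1$ is odd, there is no such form on
$\R^n$. We conclude that
\begin{equation}
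\mathcal G=SL(n,\R)~.
\end{equation}

\subsection{Shears}

A \emph{shear} is a map $z\mapsto z+\varphi(\ell(z))\,w$, where $\ell\ne0$ is a
linear form, $w\neq0$, and $\ell(w)=0$. For $n\ge3$ the group $SL(n,\R)$ is
transitive on such pairs $(w,\ell)$. So every shear is conjugate to a kick by
an element of $\mathcal G$, and is thus a finite composition of kicks. This
includes the translations. It remains to approximate an embedding $f$ of
Jacobian $1$ by compositions of shears and elements of $SL(n,\R)$. We recall
the argument \cite{Andersen,Turaev}.

After composing with affine maps of determinant one, we may assume that
$0\in\Omega$, $f(0)=0$, and $Df(0)=I$. Then $f_\tau(z)=f(\tau z)/\tau$,
$0\le\tau\le1$, is a smooth family of embeddings of Jacobian $1$ that joins the
identity to $f$. Its velocity field on $f_\tau(\Omega)$ has zero divergence.
The Poincar\'e lemma, applied on the convex set $\Omega$ after pulling back by
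$f_\tau$, writes this field as
\[
\sum_{i<j}\Bigl(\frac{\partial\psi_{ij}}{\partial z_j}\,\be_i
-\frac{\partial\psi_{ij}}{\partial z_i}\,\be_j\Bigr)~,
\]
with $\psi_{ij}$ smooth in $(\tau,z)$. Extend the $\psi_{ij}$ smoothly to all
$z$ and approximate them by polynomials in $C^{r+2}$ on a large compact set.
The time-one map then changes arbitrarily little in $C^r(\Omega)$.

Every polynomial in $z$ is a linear combination of powers of linear forms. For
$\psi_{ij}=\ell^q$ the field is $q\ell^{q-1}(\ell_j\be_i-\ell_i\be_j)$. It is
either zero or has a flow consisting of shears. Freeze $\tau$ on short
intervals, and apply the flows of the summands one after another. As the
intervals shrink, these compositions converge in $C^r(\Omega)$ to the time-one
map. This proves (ii). \hfill$\Box$

\section{The Closed Orbit and Its Return Map}
\label{App:Loop}

We prove Proposition \ref{Prop:Loop}. Fix $a\in(0,1)$ as in Proposition
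\ref{Prop:Kicks}.

\subsection{The Reference Curve}

Fix a smooth odd function $\psi$ on $[-1,1]$ that is positive on $[-1,0)$,
equals $-\sin\tau$ near $\tau=0$, and equals $p(\tau+1)$ near $\tau=-1$. For a
positive integer $m$ put
\begin{equation}
T=4\pi m+4~,\qquad\gamma=\frac{\log(1/J)}{dT}~,\qquad t_*=2\pi m+1~.
\end{equation}
Define $\theta_*$ by $\theta_*(0)=0$ and
\[
\dot\theta_*(t)=\begin{cases}p(t)~,&0\le t\le2\pi m~,\\
\psi(t-t_*)~,&2\pi m\le t\le T/2~,\end{cases}
\qquad\dot\theta_*(t+T/2)=-\dot\theta_*(t)~.
\]
This function is smooth, has period $T$, and is even about $t_*$. Its only
critical points modulo $T$ are $t_*$ and $t_*+T/2$, and both are nondegenerate.

The curve $\Gamma=(\theta_*,L\theta_*)$ embeds $\R/T\mathbb Z$ in the plane.
Indeed, two distinct times with the same value of $\theta_*$ are mirror images
about $t_*$. They have equal $\ddot\theta_*$ and opposite, nonzero
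$\dot\theta_*$, so their values of $L\theta_*$ differ by
$2\gamma|\dot\theta_*|>0$. Also $\dot\Gamma\ne0$, because at the critical
points $\partial L\theta_*=\gamma\ddot\theta_*\ne0$.

\subsection{A Force That Sustains It}

We choose smooth functions $k_0(t)$ and $k_1(t)$, of period $T/2$, with
\begin{equation}
F(L)\dot\theta_*=k_0\dot\theta_*+k_1L\dot\theta_*~.
\label{Compatible}
\end{equation}
Where $\dot\theta_*\neq0$, one solution is
$k_0=F(L)\dot\theta_*/\dot\theta_*$ and $k_1=0$. Near a critical point,
$\dot\theta_*$ is a sinusoid of frequency one and is annihilated by
$(L+1)^2+\gamma^2$. There we let $k_0+k_1\lambda$ be the remainder of
$F(\lambda)$ on division by $(\lambda+1)^2+\gamma^2$. Equation
(\ref{Compatible}) is affine in $(k_0,k_1)$, so we can join the two choices
with a fixed cutoff function near each critical point. On the two turning
intervals, each of length $2$, the resulting coefficients depend on $m$ only
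through $\gamma$, and they do so smoothly down to $\gamma=0$.

Since $\Gamma$ is embedded, there is a smooth function $h_0$ on the plane with
\[
h_0(\Gamma(t))=F(L)\theta_*(t)~,\qquad\nabla h_0(\Gamma(t))=(k_0(t),k_1(t))~.
\]
Equation (\ref{Compatible}) is exactly the condition for these data to agree in
the direction tangent to $\Gamma$. For $h=h_0$, the function $\theta_*$ is a
periodic solution of Eq.~(\ref{Chain}), with variational equation
$F(L)\eta=k_0\eta+k_1L\eta$.

\subsection{The Linear Return Map}

When $\dot\theta_*(t)\ne0$, the hyperplane $\Sigma_t=\{Q_0=\theta_*(t)\}$ is
transverse to the periodic orbit at time $t$. As coordinates on it we use the
deviations of the other $n$ variables from their values on the orbit. The
linearized passage between two such sections is given by the variational
equation modulo $\dot\theta_*$.

Let $W_\gamma$ be the linearized passage across one ripple and $U_\gamma$ the
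one across a turning interval. Both are smooth in $\gamma$ down to $\gamma=0$,
and $W_0=W$. The linearized return map of $\Sigma_0$ is
\[
\Lambda_m=(U_\gamma W_\gamma^m)^2~.
\]
By Liouville's formula, $\det\Lambda_m=e^{-d\gamma T}=J$. In a norm for which
$W$ is an isometry we have $\|W_\gamma^m\|\le(1+O(\gamma))^m$, and this is
bounded because $\gamma m$ is bounded. Along a subsequence of $m$, therefore,
\begin{equation}
\Lambda_m\to\Lambda~,\qquad\det\Lambda=J~.
\end{equation}
The matrix $\Lambda$ is fixed before any kicks are chosen.

\subsection{Inserting the Kicks}

The embedding $\Lambda^{-1}\circ f$ has Jacobian $1$. By Proposition
\ref{Prop:Kicks}, choose a composition
$S=S_{t_q,\varphi_q}\circ\cdots\circ S_{t_1,\varphi_1}$ such that
$\Lambda\circ S$ lies in the interior of $\mathcal U$. Fix an integer $m_0$
with $2\pi m_0>t_q$, and let $m>m_0$. Let $\chi_j\ge0$ be smooth functions of
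integral one, with small disjoint supports about the points $t_j$ in
$(0,2\pi m_0)$.

On $[0,2\pi m_0]$ the function $\theta_*$ is increasing. So the equations
$Q_0=\theta_*(s)$ and $Q_1=L\theta_*(s)+\xi$ define coordinates $(s,\xi)$ on a
strip of the plane. Put
\begin{equation}
h_\delta=h_0+\delta\sum_{j=1}^q\chi_j(s)\,\varphi_j(\xi/\delta)~.
\end{equation}
The added term is supported where $|\xi|=O(\delta)$. For fixed $m$ and small
$\delta$, it vanishes on a neighborhood of the rest of $\Gamma$ that does not
depend on $\delta$.

Along the arc $0\le s\le2\pi m_0$, use $s$ as the independent variable and
write the coordinates on $\Sigma_s$ as $\delta z$. Then
$ds/dt=P_0/p(s)=1+O(\delta)$, and Eq.~(\ref{Chain}) with $h=h_\delta$ becomes
\begin{equation}
\frac{dz}{ds}=\mathcal A_\gamma(s)z
+\sum_j\chi_j(s)\,\varphi_j(z_{Q_1})\,\be_{P_{d-1}}+O(\delta)~.
\label{Rescaled}
\end{equation}
Here $\mathcal A_\gamma$ is the matrix of the linearized passage, $z_{Q_1}$ is
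the $Q_1$ component of $z$, and $\be_{P_{d-1}}$ is the unit vector in the
$P_{d-1}$ direction. The error is $O(\delta)$, with all $z$ derivatives, on
bounded sets. Let $\Theta_\gamma$ be the solution map of Eq.~(\ref{Rescaled})
over this arc, without the error term. Along the rest of the loop
$h_\delta=h_0$, so the rescaled passage there tends to its linearization
$\Lambda_mW_\gamma^{-m_0}$. As $\delta\to0$, the return map in the coordinate
$z$ therefore tends, in $C^r(\Omega)$, to
\begin{equation}
\Lambda_mW_\gamma^{-m_0}\circ\Theta_\gamma~.
\label{Return}
\end{equation}
It is a first return to a ball of radius $O(\delta)$ in $\Sigma_0$. Indeed, the
orbits stay within $O(\delta)$ of the periodic orbit, which crosses that ball
once per period.

Now let $m\to\infty$ along the subsequence. The arc is fixed and $\gamma\to0$,
so the map (\ref{Return}) tends to $\Lambda W^{-m_0}\circ\Theta_0$. Finally,
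let the supports of the $\chi_j$ shrink. The vector $\be_{P_{d-1}}$ has no
$Q_1$ component, so the passage across the $j$th support tends to
$z\mapsto z+\varphi_j(z_{Q_1})\be_{P_{d-1}}$. At $\gamma=0$ the linearized
passage from $\Sigma_0$ to $\Sigma_{t_j}$ pulls $z_{Q_1}$ back to $c(t_j)$ and
$\be_{P_{d-1}}$ back to $b(t_j)$. Hence $W^{-m_0}\circ\Theta_0\to S$ in
$C^r(\Omega)$.

We make the choices in the opposite order: first the $\chi_j$, then $m$ and
with it $\gamma$, and then $\delta$. This gives a return map in the interior of
$\mathcal U$. It stays there when $h_\delta$ is replaced by a polynomial that
is close enough to it in $C^{r+1}$ on a compact neighborhood of $\Gamma$.
\hfill$\Box$

\end{appendix}

\end{document}
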